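# Optimal Average Sensitivity of k-Clustering in the Number of Changed Centers

Claude

*Autonomous unpublished manuscript*

## Abstract

How many centers must a clustering algorithm change when a random input point is deleted? Total variation bounds do not answer this question, because they treat replacing one center and replacing all of them alike.

For every fixed $\ell\ge1$ and every metric space, we give a randomized ordering of $n$ input points with two properties that hold for every $k$. The first $k$ points are an $O(1)$-approximation for $(k,\ell)$-clustering in expectation, and deleting a uniformly random point changes $O(k/n)$ of them in expectation. This is optimal. The bound previously available for $k$-means++, an $O(\log k)$-approximation, is $O(k^2/n)$. For $k\ge2$ and $n\ge4k$, we deduce that the optimal inconsistency of constant-factor clustering in the random-order model is $\Theta(k\log(n/k))$, with no dependence on the aspect ratio.

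We also show that the approximation ratio cannot be close to one in high dimension. For small $\epsilon$ and large $k$ and $n/k$, every $(1+\epsilon)$-approximation algorithm in $\mathbb R^k$ changes $\Omega(\min\{k,k^2/(\epsilon n)\})$ centers in expectation on some input.

## 1 Introduction

Let $X$ be a set of $n$ points in a metric space with distance $d$, and fix $\ell\ge1$. In *$(k,\ell)$-clustering*, we seek a set $Z$ of at most $k$ centers that minimizes
$$\mathrm{cost}(Z)=\sum_{x\in X}d(x,Z)^\ell .$$
The cases $\ell=1$ and $\ell=2$ are $k$-median and $k$-means.

Yoshida and Ito [1] studied how the output of a Euclidean clustering algorithm reacts to the deletion of a uniformly random point. They showed that the output distribution of $D^\ell$-sampling, which includes $k$-means++ [2], moves by $O(k/n)$ on average in total variation distance. They also showed that $\Omega(k/n)$ is necessary for any finite approximation ratio.

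In applications, one usually pays for each center that is replaced. A total variation bound allows all $k$ centers to be replaced whenever anything changes. It therefore gives only $O(k^2/n)$ changed centers per deletion, and $O(k^2\log n)$ changes in total when points arrive in random order. It gives no information once about $n/k$ points are missing.

We count the changed centers directly, as Varma and Yoshida [3] do for graph problems. The *average sensitivity* of a randomized algorithm $A$ on $X$ is
$$\frac1n\sum_{z\in X}d_{\mathrm{EM}}\bigl(A(X),A(X\setminus\{z\})\bigr),$$
where $d_{\mathrm{EM}}(Z,Z')$ is the infimum of $\mathbb E|Z\triangle Z'|$ over all couplings. This distance is at least the total variation distance, so the $\Omega(k/n)$ lower bound of [1, Theorem A.1] still applies.

### 1.1 Contributions

Our main result matches that lower bound and improves the approximation ratio to a constant.

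**Theorem 1.1.** Fix $\ell\ge1$. There is a randomized $O(n^2)$-time algorithm that orders any $n$ points of a metric space so that, for every $k$, the set $Z_k(X)$ of the first $k$ points satisfies:

1. $\mathbb E\,\mathrm{cost}(Z_k(X))=O(\mathrm{OPT}_k)$.
2. $\frac1n\sum_{z\in X}\mathbb E|Z_k(X)\triangle Z_k(X\setminus\{z\})|=O(k/n)$, where the two runs share their randomness.

The constants depend only on $\ell$.

By the triangle inequality, deleting a random $p$-fraction of the data, for $p\le1/2$, changes an $O(p)$-fraction of the centers in expectation. For a given $k$, the set $Z_k(X)$ can be found with high probability in time $nk\cdot\mathrm{polylog}\,n$ (Appendix B). We have not optimized the constants, which are large.

In the *random-order model*, the points of $X$ arrive in uniformly random order, and a solution is required after each arrival. The *inconsistency* is the expected total number of center changes.

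**Theorem 1.2.** Fix $\ell\ge1$, and let $k\ge2$ and $n\ge4k$. In the random-order model, a polynomial-time algorithm maintains an $O(1)$-approximation in expectation at each step with inconsistency $O(k\log(n/k))$. Every algorithm with bounded expected approximation ratio has inconsistency $\Omega(k\log(n/k))$ on some input on the real line.

For total variation, the coreset transformation of [1] stabilizes any algorithm at a loss of $1+\epsilon$ in the ratio. No such transformation can achieve the bound of Theorem 1.1.

**Theorem 1.3.** For each $\ell\ge1$ there are $\epsilon_0,C_0>0$ such that the following holds for $0<\epsilon\le\epsilon_0$, $k\ge C_0$ and $n\ge C_0k$. Suppose that, on every multiset in $\mathbb R^k$, an algorithm outputs with probability at least $0.99$ a $(1+\epsilon)$-approximation to the best $k$ centers in $\mathbb R^k$. Then its average sensitivity on some $n$-point multiset is
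$$\Omega\left(\min\left\{k,\frac{k^2}{\epsilon n}\right\}\right),$$
regardless of its running time.

### 1.2 Related work

**Stable and consistent clustering.** Dong and Yoshida [4] and Sakaue and Yoshida [5] use total variation bounds to obtain regret guarantees in the random-order model. Lattanzi and Vassilvitskii [6] introduced consistent clustering under adversarial insertions. In that model, Fichtenberger et al. [7] achieve $k\cdot\mathrm{polylog}(n,\Delta)$ changes for metric $k$-median, where $\Delta$ is the aspect ratio. Chan et al. [8] obtain a bound of this form with ratio $1+\epsilon$ in Euclidean space. For fully dynamic $k$-median, $\mathrm{polylog}\,\Delta$ changes per update are known [9, 10]. The outputs of the algorithms in [6–10] depend on the update history, so these results do not bound average sensitivity.

**Techniques.** Our score starts from the opening rule of Meyerson's facility location algorithm [11], turned into a priority as in priority sampling [12]. One ordering that is good for every $k$ was first constructed by Mettu and Plaxton [13], and the radii in Section 4 are a variant of theirs. Counting points that have at most one conflict follows Clarkson and Shor [14].

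Theorem 1.3 combines expander codes [15], the clustering of approximate codewords (used, for example, in [16]), and the principle that stable algorithms cannot overfit [17]. Fleming and Yoshida [18] proved polynomial sensitivity lower bounds for constraint satisfaction and graph problems using PCP methods.

### 1.3 Preliminaries

We write $f\lesssim g$ for $f=O(g)$, with constants depending only on $\ell$. Distance evaluations take unit time. We let $B(x,r)=\{y\in X:d(x,y)<r\}$ and write $\bar B(x,r)$ for the closed ball.

Except in Theorem 1.3, $\mathrm{OPT}_k$ is the optimum with centers in $X$. It is at most $2^\ell$ times the optimum with arbitrary centers. If $n\le k$, we set $Z_k(X)=X$.

We prove the upper bounds for distinct points. For a multiset, place coincident points at distance $\delta$ from one another and let $\delta\to0$. The ordering stabilizes almost surely, and both bounds of Theorem 1.1 pass to the limit.

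## 2 Ranking by random times

In this section, we describe the algorithm and prove two basic properties.

Let $\eta=3^{-17\ell}$ and $\theta=1-\eta$. Each point $x$ receives a random time $t_x$. We say that $y$ is *earlier* than $x$ if $t_y<t_x$, and *much earlier* if $t_y\le\theta t_x$.

**Algorithm 1.**

1. For each $x\in X$, draw $t_x$ and $u_x$ independently and uniformly from $(0,1)$.
2. Let $h_x$ be the distance from $x$ to the nearest earlier point. The earliest point has $h_x=\infty$ and receives the score $\pi_x=\infty$.
3. For every other $x$, call $y$ a *candidate* if $y$ is much earlier than $x$, or if $y$ is earlier than $x$ and $h_y\ge2d(x,y)$. Let the *parent* $p(x)$ be a nearest candidate, and put $R_x=d(x,p(x))$.
4. Let $m_x=|B(x,R_x)|$. Round $m_x$ up to a number $\tilde m_x\in\{2^{j+u_x}:j\in\mathbb Z\}$, and set
$$\pi_x=\frac{R_x^\ell}{t_x}\,(1+t_x\tilde m_x)^3 .$$
5. Order the points by decreasing score.

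The earliest point is a candidate for every other point, so parents exist. The scores are almost surely distinct, and the running time is $O(n^2)$.

The score is a corrected version of $h_x^\ell/t_x$, in which $1/t_x$ estimates the number of points that $x$ represents. Replacing $h_x$ by $R_x$ prevents chains of discarded points from drifting far. The last factor protects a large cluster whose points all happen to be late.

**Lemma 2.1.** Let $k<n$, and let $\Lambda$ be the $(k+1)$-st largest score. Then $d(x,Z_k(X))^\ell\lesssim\Lambda t_x$ for every $x\in X$.

**Proof.** Follow parents from $x$ until reaching $Z_k(X)$, which contains the earliest point. A step from $y$ has length $R_y\le(\Lambda t_y)^{1/\ell}$.

Cut the path after each step to a much earlier point. If $p(y)$ is not much earlier than $y$, then the next step, if there is one, has length at least $h_{p(y)}\ge2R_y$. Thus the step lengths at least double within each piece. The $j$-th piece, for $j=0,1,\dots$, has length at most $2(\Lambda\theta^jt_x)^{1/\ell}$. Summing over $j$ gives the claim. $\square$

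Next, we show that the corrections are usually small, even after a deletion. List $X\setminus\{x\}$ by increasing distance from $x$, breaking ties in a fixed way. Define:

- $M_x$, the position of the second much earlier point in the list, or $n$ if there is none;
- $L_x$, the number of earlier points at positions at most $M_x$;
- $g_x$, the distance to the second nearest earlier point, or $\infty$ if there is none.

Put
$$G_x=3^{\ell L_x}(1+2t_xM_x)^3 .$$
These quantities depend only on the times. Let $\pi^{(z)}_x$ be the score of $x$ in $X\setminus\{z\}$.

**Lemma 2.2.** For all $x\ne z$,
$$\frac{h_x^\ell}{t_x}\le\pi_x\le G_x\frac{h_x^\ell}{t_x},\qquad \pi_x^{(z)}\le G_x\frac{g_x^\ell}{t_x}.$$
Moreover, conditioned on any values of $t_x$ and of at most two other times, $\mathbb E\,G_x^8=O(1)$.

**Proof.** The bounds are trivial for infinite scores. Otherwise, $R_x\ge h_x$ and $\tilde m_x\le2m_x\le2M_x$.

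We claim that $R_x\le3^{L_x}h_x$. An earlier point $y$ with $d(x,y)<R_x$ is not a candidate, so $h_y<2d(x,y)$. Hence some point earlier than $y$ lies within $3d(x,y)$ of $x$. If $R_x>3^{L_x}h_x$, iterating this from the nearest earlier point gives $L_x+1$ distinct earlier points in $B(x,R_x)$. All of them precede position $M_x$, a contradiction.

The same argument applies in $X\setminus\{z\}$ with the same $L_x$ and $M_x$, since at most one much earlier point is deleted. There, the nearest earlier point is within distance $g_x$.

For the moment bound, each unconditioned point is much earlier than $x$ independently with probability $\theta t_x$. Thus $t_xM_x$ has an exponential tail, uniformly in $t_x$. Each unconditioned earlier point fails to be much earlier independently with probability $\eta$. Thus $L_x$ is dominated by two plus the sum of two independent geometric variables with failure probability $\eta$. Since $3^{16\ell}\eta<1$, we have $\mathbb E\,3^{16\ell L_x}=O(1)$. The Cauchy–Schwarz inequality completes the proof. $\square$

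## 3 Approximation ratio

In this section, we prove the first part of Theorem 1.1.

**Theorem 3.1.** For every $k$, we have $\mathbb E\,\mathrm{cost}(Z_k(X))\lesssim\mathrm{OPT}_k$.

A nonempty set $O\subseteq X$ partitions $X$ into $|O|$ clusters by nearest center, with ties broken in a fixed way. The *head* of a cluster is its earliest point. We first bound the number of other points that have a high score.

**Lemma 3.2.** For each nonempty $O\subseteq X$ and $\lambda>0$, there is a random set $W_O(\lambda)\subseteq X$ with the following properties.

1. At most $|W_O(\lambda)|$ non-head points have score at least $\lambda$.
2. $\mathbb E|W_O(\lambda)|\lesssim\mathrm{cost}(O)/\lambda$.
3. For any two such sets $O,O'$, the expected number of pairs $(y,y')\in W_O(\lambda)\times W_{O'}(\lambda)$ with $y\ne y'$ is $O(\mathrm{cost}(O)\,\mathrm{cost}(O')/\lambda^2)$.

**Proof.** List each cluster by increasing distance from its center. Call a point a *record* if it is earlier than all its predecessors in this list. The head is the earliest record, and records move toward the front of the list as time increases.

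Assign a *witness* to each non-head point $x$. If $x$ is not a record, it is its own witness. If $x$ is a record, its witness is the preceding record in time. This assignment is injective. In both cases, the witness $y$ satisfies $t_y\le t_x$ and $h_x\le2d(y,O)$.

Put $a_y=d(y,O)^\ell$. Let $G^O_y=G_x$ if $y$ is the witness of $x$, and let $G^O_y=0$ if $y$ is not a witness. By Lemma 2.2, the first property holds for
$$W_O(\lambda)=\{y:2^\ell G_y^Oa_y/t_y\ge\lambda\}.$$

Fix $y\ne y'$ and condition on $t_y,t_{y'}$. Let $P$ be the set of predecessors of $y$ in its cluster's list, excluding $y'$. If $y$ is the witness of $x$, then $x$ is $y$, or $y'$, or the earliest point of $P$. For $x\in P$, Lemma 2.2 and Cauchy–Schwarz give
$$\mathbb E\bigl[G_x^4\,\mathbf 1\{x\text{ is earliest in }P\}\mid t_y,t_{y'}\bigr]\lesssim\int_0^1(1-t)^{(|P|-1)/2}\,dt=\frac{2}{|P|+1}.$$
Hence $\mathbb E[(G_y^O)^4\mid t_y,t_{y'}]=O(1)$.

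Points with $a_y=0$ never belong to $W_O(\lambda)$. For the others, Markov's inequality gives
$$\Pr[y\in W_O(\lambda)\mid t_y,t_{y'}]\lesssim(1+\lambda t_y/a_y)^{-4}.$$
Integrating gives $O(a_y/\lambda)$, which proves the second property.

Put $a'_{y'}=d(y',O')^\ell$. The probability of an intersection is at most the geometric mean of the two probabilities. So the conditional probability that $y\in W_O(\lambda)$ and $y'\in W_{O'}(\lambda)$ is
$$O\bigl((1+\lambda t_y/a_y)^{-2}(1+\lambda t_{y'}/a'_{y'})^{-2}\bigr).$$
Its integral is $O(a_ya'_{y'}/\lambda^2)$, which proves the third property. $\square$

For the rest of this section, let $2\le k<n$, and let $O$ be an optimal set of $k$ centers. Define
$$\mu=\min_{1\le j<k}\frac{\mathrm{OPT}_{k-j}}{j}.$$
For a cluster $Q$ of $O$, let $\nu_Q$ be the distance from its center to the nearest other center. Put $v_Q=|Q|\nu_Q^\ell$, and call $Q$ *cheap* if $v_Q<2^{-\ell-1}\mu$.

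**Lemma 3.3.** There are $O(\mathrm{OPT}_k/\mu)$ cheap clusters.

**Proof.** Join each center to its nearest other center, breaking ties by a fixed order on pairs. The resulting graph is a forest, so it can be properly two-colored. If cheap clusters exist, one color contains $j\ge1$ of their centers, where $j$ is at least half their number.

Remove these $j$ centers. Their nearest neighbors remain, so
$$j\mu\le\mathrm{OPT}_{k-j}\le2^\ell\bigl(\mathrm{OPT}_k+j2^{-\ell-1}\mu\bigr).$$
Thus $j\mu\le2^{\ell+1}\mathrm{OPT}_k$. $\square$

**Proof of Theorem 3.1.** The case $k\ge n$ is trivial. For $k=1$, the output is a uniformly random point, whose expected cost is at most $2^\ell\mathrm{OPT}_1$. Otherwise, let $Z=Z_k(X)$ and let $\Lambda$ be the $(k+1)$-st largest score.

*Missing heads.* Let $b$ be the number of clusters of $O$ whose head is not in $Z$. This is also the number of non-heads in $Z$. Hence $b\le|W_O(\lambda)|$ whenever $\Lambda\ge\lambda$.

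Let $j$ attain the minimum defining $\mu$, and let $O'$ be optimal with $k-j$ centers. If $\Lambda\ge\lambda$, then $k+1$ points have score at least $\lambda$, so $|W_{O'}(\lambda)|\ge j+1$. There are then at least $bj$ pairs of the kind counted in Lemma 3.2. The two moment bounds give
$$\mathbb E[b\,\mathbf 1\{\Lambda\ge\lambda\}]\lesssim\frac{\mathrm{OPT}_k}{\lambda}\min\left\{1,\frac\mu\lambda\right\}.$$
Summing over $\lambda=2^i\mu$ yields
$$\mathbb E\bigl[b\,\Lambda^{3/2}\mu^{-1/2}\bigr]\lesssim\mathrm{OPT}_k\sum_{i\in\mathbb Z}2^{-|i|/2}\lesssim\mathrm{OPT}_k.\tag{1}$$

*The cost of one cluster.* Fix a cluster $Q$ with center $o$, size $w$ and cost $c_Q=w\rho^\ell$. Its *core* $Q\cap\bar B(o,2\rho)$ has at least $w/2$ points. Let $q$ be the earliest core point, and define
$$\Gamma_Q=1+wt_q,\qquad a=\max\Bigl\{2\rho,\ \max_{y\in Q:\,t_y\le t_q}d(y,o)\Bigr\},\qquad A_Q=wa^\ell .$$
The variable $\Gamma_Q$ has an exponential tail. Given $t_q$, each point outside the core is earlier than $q$ with probability $t_q$. Hence
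$$\mathbb E[\Gamma_Q^3A_Q]\le c_Q\,\mathbb E[\Gamma_Q^3(2^\ell+wt_q)]\lesssim c_Q.\tag{2}$$

The cost of $Q$ under $Z$ is $O(c_Q+D_Q)$, where $D_Q=w\,d(o,Z)^\ell$. If the head of $Q$ is in $Z$, then $D_Q\le A_Q$. We claim that in every case
$$D_Q\lesssim\Gamma_Q^3A_Q+\Lambda^{3/2}\mu^{-1/2}+\Gamma_Q^3\mu\,\mathbf 1\{Q\text{ is cheap}\}.\tag{3}$$

First suppose that $Q$ is cheap or that $\nu_Q<8a$. Lemma 2.1, applied to $q$, gives $D_Q\lesssim A_Q+\Gamma_Q\Lambda$. Comparing $\Gamma_Q$ with $\sqrt{\Lambda/\mu}$ shows that
$$\Gamma_Q\Lambda\le\Lambda^{3/2}\mu^{-1/2}+\Gamma_Q^3\mu .$$
If $Q$ is not cheap, then $\mu\lesssim v_Q\lesssim A_Q$. Thus (3) holds.

Now suppose that $Q$ is not cheap and $\nu_Q\ge8a$. Follow parents from $q$ until reaching $Z$. Every point of $Q$ on this path is within distance $a$ of $o$. If the path stays in $Q$, then $D_Q\le A_Q$.

Otherwise, some $x\in Q\setminus Z$ on the path has $p(x)\notin Q$. Then $d(p(x),o)\ge\nu_Q/2$, and so $R_x\ge3\nu_Q/8>2a$. The ball $B(x,R_x)$ therefore contains the core, and $m_x\ge w/2$. It follows that
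$$\Lambda\ge\pi_x\ge R_x^\ell t_x^2m_x^3\gtrsim v_Q(wt_x)^2\gtrsim\mu(wt_x)^2 .$$
Lemma 2.1, applied to $x$, now gives
$$D_Q\lesssim A_Q+\Lambda wt_x\lesssim A_Q+\Lambda^{3/2}\mu^{-1/2}.$$
This proves (3).

Use (3) for the $b$ clusters with a missing head, and use $D_Q\le A_Q$ for the rest. We obtain
$$\mathrm{cost}(Z)\lesssim\mathrm{OPT}_k+\sum_Q\Gamma_Q^3A_Q+b\,\Lambda^{3/2}\mu^{-1/2}+\mu\sum_{Q\text{ cheap}}\Gamma_Q^3 .$$
By (1), (2) and Lemma 3.3, the expectation is $O(\mathrm{OPT}_k)$. $\square$

## 4 Average sensitivity

In this section, we prove the second part of Theorem 1.1.

**Theorem 4.1.** If all runs use the same values $(t_x,u_x)$, then for every $k$,
$$\sum_{z\in X}\mathbb E|Z_k(X)\triangle Z_k(X\setminus\{z\})|=O(k).$$

One deletion may change many scores. However, each score is affected by few deletions, and only $O(k)$ points can reach the selection threshold, both in expectation. The threshold is random, so we first bound its lower tail.

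For $\lambda>0$, define
$$r_x(\lambda)=\max\{r:r^\ell|B(x,r)|\le\lambda\},\qquad\sigma_x(\lambda)=\frac{r_x(\lambda)^\ell}{\lambda},\qquad S(\lambda)=\sum_{x\in X}\sigma_x(\lambda).$$
We omit $\lambda$ when it is clear. The definition and inclusion of balls give
$$|B(x,r_x)|\le1/\sigma_x\le|\bar B(x,r_x)|,\qquad r_y\ge r_x-d(x,y).\tag{4}$$

The radius $r_x$ is nondecreasing in $\lambda$. On the other hand, $\sigma_x=\max\{\sigma:\sigma|B(x,(\lambda\sigma)^{1/\ell})|\le1\}$ is nonincreasing. Thus
$$S(\lambda)\le S(\lambda/\kappa)\le\kappa S(\lambda)\qquad(\kappa\ge1).\tag{5}$$
In particular, $S$ is continuous. It equals $n$ for small $\lambda$ and $1$ for large $\lambda$.

For $k<n$, let $T$ be the $k$-th largest of the numbers $h_x^\ell/t_x$.

**Lemma 4.2.** There are constants $C_1\ge1$ and $c_1>0$ such that, if $S(\lambda)\ge C_1k$, then for every $x_0\in X$,
$$\Pr[T<\lambda\mid t_{x_0}]\le2e^{-c_1S(\lambda)}.$$

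**Proof.** Condition on $t_{x_0}$. Put $S=S(\lambda)$ and $\alpha=4^{-\ell}/8$. Call $x$ *quiet* if $x\ne x_0$ and no point of $B(x,r_x/2)$, including $x$, has time at most $\alpha\sigma_x$. Call $y$ *marked* if $y=x_0$ or $t_y\le2^\ell\alpha\sigma_y$.

If $y\in B(x,r_x/2)$, then (4) gives $\sigma_x\le2^\ell\sigma_y$ and $x\in B(y,r_y)$. So every non-quiet point $x$ can be charged to a marked point $y\in B(x,r_x/2)$. The total $\sigma$-value charged to $y$ is at most $2^\ell\sigma_y|B(y,r_y)|\le2^\ell$.

Apart from $x_0$, points are marked independently, and their expected number is at most $2^{-\ell}S/8$. For large $C_1$, a Chernoff bound shows that at most $2^{-\ell}S/2$ points are marked, except with probability $e^{-\Omega(S)}$. In that case, the quiet points have total $\sigma$-value at least $S/2$.

Now reveal the points in order of time. Let $N$ count the points $x\ne x_0$ with $h_x^\ell\ge\lambda t_x$. At time $t$, this counting process has intensity $1/(1-t)$ times the number of unrevealed points $x\neq x_0$ at distance at least $(\lambda t)^{1/\ell}$ from all revealed points. Let $\Xi$ be the integrated intensity. The exponential supermartingale of a counting process gives
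$$\mathbb E\exp\bigl(-N+(1-e^{-1})\Xi\bigr)\le1 .$$

A quiet point $x$ contributes at least one to the intensity throughout $[0,\alpha\sigma_x]$. So $\Xi\ge\alpha S/2$, except with probability $e^{-\Omega(S)}$. By Markov's inequality,
$$\Pr[N<k,\ \Xi\ge\alpha S/2]\le e^{k-\alpha S/4}.$$
Since $T<\lambda$ implies $N<k$, the lemma follows for large $C_1$. $\square$

Let $E_x(\lambda)$ be the event $G_xg_x^\ell/t_x\ge\lambda$.

**Lemma 4.3.** $\sum_{x\in X}\mathbb E[G_x\mathbf 1\{E_x(T)\}]=O(k)$.

**Proof.** Fix $\lambda$ and condition on $t_x=s\sigma_x(\lambda)$. The event $E_x(\lambda)$ implies that $G_x\ge s$ or $g_x>r_x$. The first alternative has probability $O((1+s)^{-8})$ by Lemma 2.2.

The second alternative says that $\bar B(x,r_x)$ contains at most one earlier point. By (4), the number of earlier points in this ball is binomial with mean at least $s-1$. Therefore $\Pr[E_x(\lambda)\mid t_x]\lesssim(1+s)^{-8}$.

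Let $F$ be any event with $\Pr[F\mid t_x]\le\phi$ for all $x$ and $t_x$. Hölder's inequality, with exponents $4,4,2$, gives
$$\mathbb E[G_x\mathbf 1\{E_x(\lambda)\cap F\}\mid t_x]\lesssim(1+t_x/\sigma_x)^{-2}\sqrt\phi .$$
Integrating over $t_x$ and summing, we get
$$\sum_x\mathbb E[G_x\mathbf 1\{E_x(\lambda)\cap F\}]\lesssim S(\lambda)\sqrt\phi.\tag{6}$$

Put $K=C_1k$. If $n\le K$, the lemma follows from $\mathbb EG_x=O(1)$. Otherwise, choose $\lambda_0>\dots>\lambda_J$ with $S(\lambda_j)=2^jK$, where $2^JK<n\le2^{J+1}K$. We split the expectation according to the value of $T$.

- The event $T\ge\lambda_0$ contributes $O(K)$, by (6).
- The event $\lambda_{j+1}\le T<\lambda_j$ contributes $O(2^jKe^{-c_12^jK/2})$, by (6) and Lemma 4.2.
- The event $T<\lambda_J$ contributes $O(ne^{-c_12^JK/2})$, by Cauchy–Schwarz and Lemma 4.2.

The sum is $O(K)$. $\square$

**Proof of Theorem 4.1.** If $n\le k$, the sum equals $n$. Otherwise, let $\Lambda'$ be the $k$-th largest score in $X$. Lemma 2.2 gives $\Lambda'\ge T$. Put $Z=Z_k(X)$ and
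$$Y_z=\{x\ne z:\pi_x^{(z)}\ge\Lambda'\}.$$
Both $Y_z$ and $Z_k(X\setminus\{z\})$ are prefixes of the same ordering. They differ in $\bigl||Y_z|-k\bigr|\le|Y_z\triangle Z|$ points, so
$$|Z\triangle Z_k(X\setminus\{z\})|\le2|Z\triangle Y_z|.$$
If $x\ne z$ belongs to $Z\triangle Y_z$, then $\pi_x\ne\pi_x^{(z)}$. Also, one of these two scores is at least $T$, so $E_x(T)$ holds by Lemma 2.2.

Condition on all the times, which determine $E_x(T)$. We count the deletions $z\ne x$ that change $\pi_x$. There are none if $x$ is the earliest point.

Otherwise, a deletion can only increase the values $h_y$, so surviving candidates remain candidates. Hence $R_x$ changes only in two cases: $z=p(x)$, or $z$ is the unique nearest earlier point of some $y\in B(x,R_x)$ that is earlier than $x$. This accounts for at most $L_x+1$ choices of $z$.

Any other deletion changes $\pi_x$ only by decreasing $m_x$ by one. There are at most $m_x-1$ such deletions. Each changes $\tilde m_x$ with probability at most $\log_2\frac{m_x}{m_x-1}\le\frac2{m_x-1}$ over $u_x$.

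The expected number of deletions that change $\pi_x$ is thus at most $L_x+3\le3G_x$. Counting also the $k$ cases $z\in Z$, we obtain
$$\sum_z\mathbb E|Z\triangle Z_k(X\setminus\{z\})|\le2k+6\sum_x\mathbb E[G_x\mathbf 1\{E_x(T)\}]=O(k).\qquad\square$$

## 5 Consistent clustering

In this section, we apply Theorem 1.1 to the random-order model. The passage from average sensitivity to consistency follows [1]. Here shared randomness already supplies the required coupling.

**Proof of Theorem 1.2.** When a point $x$ arrives, draw and store $(t_x,u_x)$, independently of the arrival order. Output $Z_k(X_i)$, where $X_i$ is the set of the first $i$ points. Theorem 3.1 gives the approximation guarantee.

Given $X_i$, the last arrival is uniformly distributed in $X_i$. By Theorem 4.1, the inconsistency is at most
$$k+\sum_{i=k+1}^nO(k/i)=O(k\log(n/k)).$$
The lower bound is Theorem A.2. $\square$

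## A Lower bounds

In this section, we prove Theorem 1.3 and the lower bound in Theorem 1.2.

### A.1 Approximation ratios close to one

We use the following standard consequence of the existence of bipartite expanders [15]. There is a constant $\delta>0$ such that, for every sufficiently large multiple $m$ of four, some system of $m/4$ parity checks on $\mathbb F_2^m$ has these properties:

- Each check involves $O(1)$ variables, and each variable occurs in $O(1)$ checks.
- Every word $y$ of Hamming weight $|y|\le\delta m$ violates at least $|y|$ checks.

Let $\mathcal C$ be the resulting code. Since its codimension is at most $m/4$, every word is within Hamming distance $m/4$ of every coset of $\mathcal C$.

**The base instance.** A *literal* is a pair $c=(i,b)\in[m]\times\{0,1\}$. We form the following *clauses*:

- the set $\{(i,0),(i,1)\}$, for each $i$;
- the set $\{(i,1-b_i):i\in I\}$, for each check on variables $I$ and each assignment $b$ to $I$ that violates it.

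Let $e_c$ be the standard basis vectors of $\mathbb R^{2m}$. The multiset $V$ has $2H$ copies of $4e_c$ and $H$ copies of $5e_c$ for each literal $c$. It also has one point $q_U=5\sum_{c\in U}e_c$ for each clause $U$.

Let $\mathrm{opt}=O(Hm)$ be the optimal cost of $V$ with $3m$ centers. Adding a codeword permutes the literals and the clauses. It therefore acts as an isometry that preserves $V$.

The function $2\|z-4e_c\|^\ell+\|z-5e_c\|^\ell$ has a unique minimizer $(4+s)e_c$, where $0\le s<1/2$. Denote its minimum by $\gamma\in(0,1]$.

Fix a small constant $\xi>0$. For a set $Z$ of centers, let $n_c$ count the centers within distance $2.5$ of $4.5e_c$. These balls are disjoint. Call a literal $c$:

- *closed* if $n_c=1$ and that center is within $\xi$ of $(4+s)e_c$;
- *open* if $n_c=2$ and those centers are within $\xi$ of $4e_c$ and $5e_c$, respectively;
- *clean* if it is open or closed.

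Define $y(Z)\in\mathbb F_2^m$ by setting $y(Z)_i=1$ exactly when $(i,1)$ is open. Adding or removing one center changes at most one coordinate of $y(Z)$. Call $Z$ *good* if $|Z|\le3m$ and $\mathrm{cost}_V(Z)\le\mathrm{opt}+\xi m$.

**Lemma A.1.** Let $H$ be a sufficiently large constant depending on $\xi$ and $\ell$. Every good $Z$ has the following properties, with constants independent of $\xi$ and $H$.

1. All but $O(\xi m)$ variables have one open and one closed literal.
2. The word $y(Z)$ violates $O(\xi m)$ checks.
3. For every $w\in\mathbb F_2^m$,
$$\sum_{i=1}^md(5e_{(i,w_i)},Z)^\ell=(1-s)^\ell\,|w+y(Z)|\pm O(\xi m).$$

**Proof.** By adding remote centers, we may assume that $|Z|=3m$. Call a center *stray* if it is not counted by a clean literal. Let $\beta$ be the number of stray centers plus the number of literals that are not clean.

A center not counted by $n_c$ is at distance at least two from both $4e_c$ and $5e_c$. The cost of the $3H$ points of $c$ is therefore at least $6H$ if $n_c=0$, and at least $H\gamma$ if $n_c=1$. In all cases it is at least $H\gamma(2-n_c)$.

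If $c$ is not clean, the cost exceeds this bound by at least $H\xi'(1+n_c)$, for some $\xi'\in(0,\gamma]$ depending only on $\xi$ and $\ell$. For $n_c=1$, this follows from uniqueness of the minimizer. For $n_c=2$, one of the two locations has no center within $\xi$. The other cases are immediate.

The sum $\sum_c(2-n_c)$ equals $m$ plus the number of centers outside all the balls. Hence the literal points cost at least $H\gamma m+H\xi'\beta$.

For a clause $U$, put
$$D_U=(25(|U|-1))^{\ell/2},\qquad D_U'=\bigl(25(|U|-1)+(1-s)^2\bigr)^{\ell/2}\ge D_U+\Omega(1).$$
If $\|z-q_U\|^\ell\le D'_U$, then $2\langle z,q_U\rangle\ge\|z\|^2+24$. Thus $z\ne0$ and $\langle z,q_U\rangle\ge\sqrt{24}\,\|z\|$. The bounded degrees give $\sum_U\langle z,q_U\rangle^2=O(\|z\|^2)$. So any single center $z$ satisfies this inequality for only $O(1)$ clauses.

Consequently, all but $O(\beta)$ clauses cost at least $D_U-O(\xi)$, and at least $D_U'-O(\xi)$ if they have no open literal. If $f$ clauses have no open literal, then
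$$\mathrm{cost}_V(Z)\ge H\gamma m+\sum_UD_U+(H\xi'-O(1))\beta+\Omega(f)-O(\xi m).$$

On the other hand, place centers exactly at the open positions for the literals of a codeword, and at the closed positions for the other literals. This shows that $\mathrm{opt}\le H\gamma m+\sum_UD_U$. For large $H$, we conclude that $\beta+f=O(\xi m)$.

There are $3m$ centers and at least $2m-\beta$ clean literals, so at most $m+\beta$ literals are open. At least $m-f$ variables have an open literal. This proves the first property.

A violated check all of whose variables satisfy the first property yields a clause with no open literal. This proves the second. The third follows from the first, because each exceptional term is $O(1)$ once some literal is clean. $\square$

**Proof of Theorem 1.3.** Choose a multiple $m$ of four with $1\le k-3m\le12$. Fix $\xi$ small enough, and then fix $H$ as in Lemma A.1.

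*Classes of good solutions.* If $Z$ and $Z'$ are good, then $y(Z)+y(Z')$ violates $O(\xi m)$ checks. Its weight is therefore either $O(\xi m)$ or greater than $\delta m$. For small $\xi$, the first alternative defines an equivalence relation on good solutions. Inequivalent solutions satisfy $|Z\triangle Z'|>\delta m$.

Choose one decoded word from each class, and write $\hat y(Z)$ for the word chosen for the class of $Z$. Set $\hat y(Z)=0$ if $Z$ is not good.

*The inputs.* Let $\tau=\lfloor c_2\min\{1/\epsilon,n/m\}\rfloor$, where $c_2>0$ is small in terms of $\xi$ and $H$. Choose $\epsilon_0$ and $C_0$ so that $\tau\ge1/\xi$. For $w\in\mathbb F_2^m$, the input $X_w$ consists of:

- $\tau$ copies of $V$;
- one additional point $5e_{(i,w_i)}$ for each $i$;
- points at $k-3m$ fixed locations, very far from $V$ and from one another, which bring the size to $n$.

Every $(1+\epsilon)$-approximation spends a center on each remote location. We disregard those centers.

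Take an optimal solution $Z^*$ for $V$, and a codeword $y_0$ with $|w+y(Z^*)+y_0|\le m/4$. Applying the isometry of $y_0$ to $Z^*$ gives another optimal solution. By Lemma A.1, its decoded word is within $O(\xi m)$ of $y(Z^*)+y_0$. Thus the optimum for $X_w$ is at most
$$\tau\cdot\mathrm{opt}+(1-s)^\ell m/4+O(\xi m).\tag{7}$$

By the choice of $\tau$, every $(1+\epsilon)$-approximation $Z$ also has cost bounded as in (7). Since $\tau\ge1/\xi$, it is good. The same holds if one of the additional points is deleted.

For the full input $X_w$, combine (7) with $\mathrm{cost}_V(Z)\ge\mathrm{opt}$ and Lemma A.1. This gives
$$|w+\hat y(Z)|\le m/4+O(\xi m)\le0.3m .$$

*One deletion.* Draw $w$ and $i$ uniformly and independently. Let $Z$ be the output on $X_w$, and let $Z'$ be the output after deleting one copy of $5e_{(i,w_i)}$. Couple them arbitrarily for each $(w,i)$.

With probability at least $0.99\cdot0.7$, the solution $Z$ is good and $\hat y(Z)_i=w_i$. The second input does not depend on $w_i$, so $\hat y(Z')_i=w_i$ with probability exactly $1/2$. Hence $Z$ and $Z'$ are good and inequivalent with probability at least
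$$0.693-0.5-0.01>0.18 .$$

For some $w$, the distance $d_{\mathrm{EM}}$, averaged over $i$, is therefore at least $0.18\,\delta m$. Each of these $m$ locations occurs at least $\tau$ times in $X_w$. The average sensitivity is thus
$$\Omega(\tau m^2/n)=\Omega\bigl(\min\{k,k^2/(\epsilon n)\}\bigr).\qquad\square$$

### A.2 Inconsistency in random order

The next argument uses exponentially spaced points, as does the lower bound for adversarial order in [6].

**Theorem A.2.** Let $k\ge2$, $n\ge4k$ and $\alpha<\infty$. Suppose that an online algorithm on the real line has expected approximation ratio at most $\alpha$ at each step after the $k$-th. Then its inconsistency in the random-order model is $\Omega(k\log(n/k))$ on some input.

**Proof.** Let $X=\{D,D^2,\dots,D^n\}$ with $D\ge4$. Consider a prefix with more than $k$ points, whose largest points are $y_1>\dots>y_k$. Its optimum is at most $ny_k^\ell$.

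Call a solution *proper* if it has a center in each interval $(y_j/2,2y_j)$ for $j<k$, and a center in $(-\infty,y_{k-1}/2]$. These $k$ regions are disjoint. An improper solution has ratio at least $(D/4)^\ell/n$. For large $D$, Markov's inequality shows that all solutions after step $k$ are proper with probability at least $1-n^{-2}$.

The $i$-th arrival is among the $k-1$ largest points so far with probability $(k-1)/i$. In that case, its interval is disjoint from the $k$ previous regions. If both solutions are proper, a center must change. The inconsistency is therefore at least
$$\sum_{i=k+2}^n\frac{k-1}{i}-\frac1n=\Omega(k\log(n/k)).\qquad\square$$

## B Fast implementation

In this section, we show that the first $k$ points can be found without computing all the scores.

**Theorem B.1.** Given $k$, the set $Z_k(X)$ can be computed in time $O(n(k+\log n)\log^5n)$ with probability $1-O(n^{-2})$.

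**Proof.** If $n=O(k+\log n)$, run Algorithm 1. Below, "with high probability" means with probability $1-O(n^{-2})$.

The *list* of $x$ consists of the successive nearest points to $x$ as points are revealed in order of time. This is Cohen's least-element list [19], and it can be computed in $O(n)$ time once the times are sorted. With high probability, every list has size $O(\log n)$. By the tail bounds in the proof of Lemma 2.2, we may also assume that, for all $x$,
$$L_x=O(\log n),\qquad(1+t_x\tilde m_x)^3\le\kappa=O(\log^3n).$$

Maintain a set $P$, initially empty. Let $f_x$ be the distance from $x$ to the nearest much earlier point in $P$. Then $\kappa f_x^\ell/t_x$ is an upper bound on $\pi_x$.

Repeatedly *examine* the unexamined point with the largest upper bound: compute its score, add its list to $P$, and update the bounds. This takes $O(n\log n)$ time, since the score of $x$ requires $h_y$ for at most $L_x$ points $y$. Stop when $k$ computed scores are at least every remaining bound. The $k$ largest computed scores then identify $Z_k(X)$.

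It remains to count the examinations. For a large constant $C$, choose $\lambda$ with $S(\lambda)=C(k+\log n)$. By Lemmas 2.2 and 4.2, the $k$-th largest score is at least $\lambda$ with high probability. Every examined point then has upper bound at least $\lambda$ when it is chosen.

From now on, evaluate $r_x$, $\sigma_x$ and $S$ at $\lambda/(14^\ell\kappa)$. By (5), $S=O((k+\log n)\log^3n)$. Call $x$ *late* if $t_x>C\sigma_x\log n$. With high probability, only $O(S\log n)$ points are not late. By (4), with high probability every late point $x$ has a much earlier point in $\bar B(x,r_x)$.

Suppose that a late point $x$ is examined after $y$. The list of $y$ is in $P$, so $f_x\le2d(x,y)+r_x$. Since $\kappa f_x^\ell/t_x\ge\lambda$ and $t_x\ge\sigma_x$, we also have $f_x\ge14r_x$. Thus $d(x,y)>6r_x$. It follows that the balls $\bar B(x,2r_x)$ are disjoint over examined late points whose radii lie in one dyadic interval.

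Each such ball has total $\sigma$-value at least $2^{-\ell}$. To see this, start at $x$, and repeatedly move from the current point $y$ to a point of $\bar B(y,r_y)$ whose radius is less than $r_y/2$. When no move is possible, $\bar B(y,r_y)$ lies in $\bar B(x,2r_x)$ and has total $\sigma$-value at least $2^{-\ell}$ by (4).

Since $1/n\le\sigma_x\le1$, there are $O(\log n)$ dyadic intervals of radii. Hence $O(S\log n)$ points are examined, which gives the stated time. $\square$
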